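\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\one}{\mathbf{1}}

\title{Statistical Inference for Nonparametric Online Decision Making with Minimal Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a parametric reward model, an online decision making algorithm can report a confidence interval for the optimal value while storing only a few numbers. We determine how much storage the same task needs under a nonparametric model. Suppose that the features have dimension $p\ge2$, and that the contrast between the two actions has H\"older smoothness $s\ge1$ and satisfies the usual margin condition. If $s>p-1$, we give an algorithm that stores $\mathcal O(\log T)$ bits over $T$ steps and whose value estimator has the same normal limit as the average reward of an oracle who knows the optimal rule. This holds although no rule that fits in this storage is accurate enough to be plugged in. If $p/2<s<p-1$, root-$T$ inference requires $T^{\theta}$ bits, up to logarithmic factors, where $\theta=p(p-1-s)/\{2s(2p+s-1)\}$, and this many bits again suffice for the oracle limit. More generally, we find the length of the shortest honest confidence interval, up to logarithmic factors, for every $s\ge 1$ and every storage budget from order $\log T$ upwards. The lower bounds cover all adaptive algorithms and place no restriction on computation.
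\end{abstract}

\section{Introduction}\label{sec:intro}

A provider that personalizes its decisions wants to know the best mean reward that personalization can deliver. This number, the optimal value, shows how much the rule currently in use is losing and whether a richer rule is worth building. When users arrive in a stream that is too large to keep, the optimal value and its uncertainty have to be computed from a small summary that is updated after each decision.

In the contextual bandit setting, \citet{chen2021} solved this problem for parametric reward models. They combined stochastic gradient descent with an online inverse probability weighted (IPW) value estimator, so that the number of stored quantities does not grow with the horizon $T$. Inference for such algorithms has since been developed for general weighting schemes \citep{chen2022} and together with optimal regret \citep{shen2026}. In their discussion, \citet{chen2021} left open how semi- and non-parametric models could be handled without storing the historical data.

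Without a storage limit, root-$T$ inference for the optimal value is available in nonparametric models through the online one-step estimator of \citet{luedtke2016} and the sieve plug-in estimator of \citet{chen2025}. A doubly robust interval for bandit data was given by \citet{shen2021}. All of these methods first estimate a good rule and then evaluate it. Results on storage, on the other hand, concern other targets. \citet{quan2022} showed that one-pass estimation of a regression function at a polynomial rate needs polynomial storage. Recent work treats Gaussian means \citep{wu2026} and regret in Lipschitz bandits \citep{lyu2026}; see \citet{berg2024} for a survey of earlier results. These findings suggest that polynomial storage is the price of a nonparametric model. They do not settle the matter, because the optimal value is a single number. Indeed, in linear bandits it can be estimated from fewer samples than a good rule requires \citep{kong2020}.

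In this paper, we answer the question for value inference. Our contributions are 1) an algorithm that attains the oracle normal limit with $\mathcal O(\log T)$ bits when the smoothness $s$ exceeds $p-1$, 2) a proof that every algorithm needs polynomial storage for root-$T$ inference when $s<p-1$, and 3) matching bounds for the whole trade-off. Up to logarithmic factors, the shortest honest confidence interval that can be computed with $m$ bits has length
\begin{equation}\label{eq:rate}
\Psi(T,m)=T^{-1/2}+T^{-2s/(2s+p)}+(Tm)^{-\gamma},
\qquad
\gamma=\frac{s(2p+s-1)}{(2s+p)(p+s-1)}.
\end{equation}
The first two terms are present with unlimited storage. They follow from standard arguments, which we include for completeness. The dependence on $m$ is, to our knowledge, new.

Our algorithm stores a crude rule and estimates its shortfall by learning better rules on small random cubes, using them once, and discarding them. The telescoping sum behind this is that of multilevel Monte Carlo \citep{giles2008,gilesgoda2019}. Concentrating effort near a threshold is familiar from nested simulation \citep{broadie2011,gileshaji2019} and nonparametric bandits \citep{perchet2013}. Drawing one observation and then watching the stream for similar ones is how \citet{acharya2019} estimate entropy in constant space. Our lower bound uses the symmetric strong data processing inequality of \citet{liu2017} and \citet{hadar2019}. Streaming lower bounds such as those of \citet{diakonikolas2019} and \citet{garg2026} compare a mixture with a known null distribution. Our construction needs a different argument, because both hypotheses contain hidden features that the algorithm is able to learn.

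Section \ref{sec:algo} describes the model and the algorithm. Section \ref{sec:value} gives the inferential results and Section \ref{sec:lower} the lower bounds. Section \ref{sec:discuss} lists limitations and open questions. All proofs are in the Appendix.

\section{The Proposed Algorithm}\label{sec:algo}

\subsection{Online decision making with limited storage}

At step $t=1,\dots,T$, a feature $X_t\in[0,1]^p$ is drawn from $\p_X$ independently of the past. The algorithm takes an action $A_t\in\{0,1\}$ and receives a reward $Y_t$, drawn from a fixed conditional distribution given $(A_t,X_t)$. Let $\mu(a,x)=\E(Y|A=a,X=x)$ and let $\delta(x)=\mu(1,x)-\mu(0,x)$ be the contrast. A rule $d$ has value $V(d)=\E\mu(d(X),X)$. The optimal rule is $d^{opt}=\one\{\delta>0\}$, and we write $V=V(d^{opt})$. Fix $p\ge2$, $s\ge1$ and $K\ge24$, and put $q=\lceil s\rceil-1$.

\begin{assumption}\label{as:data}
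The rewards lie in $[-1,1]$, and $\p_X$ has a density $f$ with $1/K\le f\le K$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The partial derivatives of $\delta$ of order at most $q$ are bounded by $K$. Those of order $q$ are H\"older continuous with exponent $s-q$ and constant $K$.
\end{assumption}

\begin{assumption}\label{as:margin}
$P(|\delta(X)|\le u)\le Ku$ for all $u>0$.
\end{assumption}

Let $\mathcal M$ be the class of models that satisfy these assumptions. The density $f$ and the baseline $\mu(0,\cdot)$ are unknown and need not be smooth. Assumption \ref{as:margin} is the margin condition with exponent one \citep{audibert2007,goldenshluger2013}.

An \emph{$m$-bit algorithm} keeps a state $M_t\in\{0,1\}^m$, with $M_0$ fixed. The action $A_t$ is a randomized function of $(t,M_{t-1},X_t)$, and $M_t$ is a randomized function of $(t,M_{t-1},X_t,A_t,Y_t)$. The estimator $\hat V$ is a function of $M_T$. All of these functions may depend on $T,p,s,K$. For a fixed level $\alpha\in(0,1/2)$, the half-length of the shortest honest confidence interval is
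$$
R_\alpha(T,m)=\inf\Big\{R:\ \text{some $m$-bit algorithm has }\sup_{P\in\mathcal M}P(|\hat V-V|>R)\le\alpha\Big\}.
$$

Throughout, $T$ is large and $L=\log T$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p,s,K,\alpha$. Put
$$
h_j=2^{-j},\qquad u_j=h_j^s,\qquad \tau_j=u_j^{-2}h_j^{-p}.
$$
A \emph{cube of level $j$} is a dyadic cube of side $h_j$, and $Q_j(x)$ is the one containing $x$. On such a cube, a polynomial approximates $\delta$ to order $u_j$, and about $\tau_j$ steps are needed to learn it.

\subsection{Local polynomial sketches}\label{sec:sketch}

During an initial period of $T_0=o(T)$ steps, actions are chosen by a fair coin. Each reward is converted into a random $Z_t\in\{-2,2\}$ with conditional mean $2(2A_t-1)Y_t$, so that $\E(Z_t|X_t)=\delta(X_t)$. To \emph{request} a set means to wait until a feature falls in it and to read the pair $(X_t,Z_t)$.

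Let $D$ be the dimension of the space of polynomials of degree at most $q$. Fix disjoint dyadic cubes $B_1,\dots,B_D\subset[0,1]^p$ with the following property: whenever one node is taken from each, polynomial interpolation is uniquely solvable, and the Lagrange polynomials have coefficients bounded by $C$. Small cubes around generic points have this property by continuity.

A \emph{sketch} on a cube $Q$ requests the rescaled copies of $B_1,\dots,B_D$ in $Q$, one after another, and interpolates the $D$ pairs obtained. The polynomial is written in the coordinates that map $Q$ to the unit cube. For $i\le j$, an \emph{$(i,j)$-fit} on a cube of level $i$ is the average of $\lceil C_1ju_i^{-2}\rceil$ independent sketches. A fit $g$ on such a cube is \emph{accurate} if $|g-\delta|\le\kappa u_i$ on the whole cube. The constants $C_1$ and $\kappa$ are fixed in Lemma \ref{lem:sketch}. None of this uses knowledge of $f$.

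All numbers are stored to finite precision. Let $b=\lceil4s\log_2T\rceil$. Every feature $x$, whether it serves as a node or as the argument of a polynomial, is replaced by the center $\tilde x$ of $Q_b(x)$. Sketch coefficients and the terms of running sums are rounded to multiples of $2^{-b}$. The coefficients of a finished $(i,j)$-fit are rounded to multiples of $2^{-\lceil si\rceil}$. We only use levels up to $2\log_2T$. A fit is therefore computed in $\mathcal O(L)$ bits and kept in $\mathcal O(i)$ bits.

\subsection{Multilevel probes}\label{sec:probe}

Choose levels $j_0<J\le\log_2T$. We store a $(j_0,j_0)$-fit on every cube of level $j_0$, and let $\hat d(x)$ be the indicator that the stored fit is positive at $x$. This is the only rule that is ever stored in full. Its shortfall $\Gamma=V-V(\hat d)$ is typically much larger than $T^{-1/2}$, so it has to be estimated.

Put $v_{j_0}=\int\delta\hat d\,d\p_X$. For $j>j_0$, put
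$$
v_j=\int\delta(x)P\{g_j(x)>0\}\,d\p_X(x),
$$
where $g_j$ is a fresh $(j,j)$-fit on $Q_j(x)$. Writing $\delta_+=\max(\delta,0)$, we have
\begin{equation}\label{eq:telescope}
\Gamma=\sum_{j=j_0+1}^J(v_j-v_{j-1})+\{\E\delta_+(X)-v_J\}.
\end{equation}
A \emph{probe of level $j$} estimates $v_j-v_{j-1}$ by examining one random location. There are two kinds. Let $H=h_J$ if $s>p-1$, and $H=h_J^{2p/(2p+s-1)}$ otherwise. Level $j\le J$ is \emph{coarse} if $h_j\ge H$ and \emph{fine} otherwise. A probe of level $j$ uses the thresholds $\rho_1,\dots,\rho_j$ and the sample size $n_j$ given by
$$
\rho_i=h_i,\quad n_j=\lceil u_j^{-2}\rceil\quad(j\text{ coarse}),
\qquad
\rho_i=u_i,\quad n_j=\lceil\tau_jh_{2J-j}^p\rceil\quad(j\text{ fine}).
$$
Let $\kappa'=(2^s+1)\kappa+pK$.

\begin{algorithm}[!htbp]
\DontPrintSemicolon
\caption{A probe of level $j$}\label{alg:probe}
Read one feature $X$, the \emph{anchor}, and draw $\omega\sim\mathrm{Bernoulli}(u_j)$. Set $S=1$\;
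\For{$i=1$ \KwTo $j$}{
Compute an $(i,j)$-fit on $Q_i(X)$. If its absolute value at $X$ exceeds $\kappa'\rho_i$, set $S=0$\;
If $S=0$ and $\omega=0$, stop and return $\Xi=0$\;
}
Compute a new $(j,j)$-fit $g$ on $Q_j(X)$\;
Compute a new $(j-1,j-1)$-fit $g'$ on $Q_{j-1}(X)$, or take the stored fit if $j-1=j_0$. Put $w=\one\{g>0\}-\one\{g'>0\}$\;
If $j$ is coarse, request $Q_j(X)$ a total of $n_j$ times, and let $W$ be the average of $w(X')Z'$ over the pairs $(X',Z')$ obtained\;
If $j$ is fine, let $W=w(X)\bar G(X)$, where $\bar G$ is the average of $n_j$ new sketches on $Q_{2J-j}(X)$\;
Return $\Xi=W\{S+(1-S)\omega/u_j\}$\;
\end{algorithm}

The loop in Algorithm \ref{alg:probe} discards anchors far from the decision boundary before much time is spent on them. The coin $\omega$ removes the bias of this screening, as in the randomized truncation of \citet{rhee2015}. A coarse probe evaluates the disagreement between two rules by IPW. At fine levels the region of disagreement is too thin for this, and the probe uses the smoothness of $\delta$ instead.

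Extra storage is used to run probes in batches of size $k$. Call each fit of a probe, and its final evaluation, a \emph{stage}, and give each stage a first-in-first-out queue. If some queue holds at least $k$ probes, the latest such stage processes its $k$ oldest probes together and passes on those that do not stop. Otherwise we start a new probe or, if all have been started, process the earliest nonempty queue. The probes in a batch make their requests in lockstep rounds, and each observation is given to at most one waiting probe. For $k=1$, the probes simply run one after another.

\begin{algorithm}[!htbp]
\DontPrintSemicolon
\caption{Online decision making with multilevel probes}\label{alg:main}
\KwIn{$T_0$, $j_0$, $J$, $k$, and $N_j$ for $j_0<j\le J$}
Compute and store the fits that define $\hat d$. Set $\hat\Gamma=0$\;
\For{$j=j_0+1$ \KwTo $J$}{
Run $N_j$ probes of level $j$ in batches of size $k$, and add their mean output to $\hat\Gamma$\;
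}
If this is unfinished at step $T_0$, abandon it and set $\hat d=0$ and $\hat\Gamma=0$\;
For $t>T_0$, take $A_t=\hat d(X_t)$ and update the sums of $Y_t$ and $Y_t^2$\;
Let $\bar Y$ and $\hat\eta^2$ be the mean and variance of these rewards. Return $\hat V=\bar Y+\hat\Gamma$ and $\hat\eta^2$\;
\end{algorithm}

\section{Value Inference}\label{sec:value}

An oracle who follows $d^{opt}$ and averages the rewards has variance $\eta^2/T$, where
$$
\eta^2=\int\E\{Y^2|A=d^{opt}(x),X=x\}\,d\p_X(x)-V^2.
$$
This is the asymptotic variance in \citet[Theorem 4.1]{chen2021} with their limiting exploration rate set to zero. We say that an algorithm \emph{attains the oracle limit} if its expected regret $TV-\sum_t\E Y_t$ is $o(T)$ and
$$
\sqrt T(\hat V-V)/\eta\overset{d}{\to}\mathcal N(0,1),\qquad\hat\eta^2\overset{p}{\to}\eta^2,
$$
uniformly over the models in $\mathcal M$ with $\eta\ge\eta_0$, for every $\eta_0>0$. The Wald interval is then uniformly valid and asymptotically as short as the oracle's.

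\begin{theorem}\label{thm:log}
If $s>p-1$, then Algorithm \ref{alg:main}, with the inputs given in Appendix \ref{sec:proofupper}, stores $\mathcal O(\log T)$ bits and attains the oracle limit.
\end{theorem}

The order $\log T$ cannot be reduced. The value ranges over an interval and $\hat V$ takes at most $2^m$ values, so $R_\alpha(T,m)\gtrsim2^{-m}$.

The threshold can be read off from one probe. A coarse probe of level $j$ has variance of order at most $u_j^3$. Because of the screening, it takes about $h_j\tau_j$ steps on average. The product of the two is $h_j^{s+1-p}$, which is summable over $j$ exactly when $s>p-1$. This is also the condition under which sets with $s$-smooth boundaries have a finite entropy integral \citep{dudley1974}. Below the threshold we use fine probes and batches. Define
\begin{equation}\label{eq:theta}
\theta=\frac{p(p-1-s)}{2s(2p+s-1)},\qquad\text{so that}\qquad\gamma=\frac1{2(1+\theta)}.
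\end{equation}

\begin{theorem}\label{thm:upper}
There is a constant $C$ for which the following hold.
\begin{enumerate}
\item For every $s\ge1$ and $m\ge C\log T$, we have $R_\alpha(T,m)\le(\log T)^C\,\Psi(T,m)$.
\item If $p/2<s\le p-1$, then Algorithm \ref{alg:main}, with the inputs given in Appendix \ref{sec:proofupper}, stores at most $T^\theta(\log T)^C$ bits and attains the oracle limit.
\end{enumerate}
\end{theorem}

\section{Storage Requirement}\label{sec:lower}

The next theorem shows that no other way of exploring or of summarizing the data does substantially better.

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that, for every $m\ge1$,
$$
R_\alpha(T,m)\ge(\log T)^{-C}\,\Psi(T,m).
$$
In particular, if $s<p-1$, an honest interval of length $\mathcal O(T^{-1/2})$ requires at least $T^\theta(\log T)^{-C'}$ bits for a constant $C'$.
\end{theorem}

Table \ref{tab:phase} collects the consequences for root-$T$ inference. Its middle row is nonempty for every $p\ge3$.

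\begin{table}[!htbp]
\centering
\begin{tabular}{ll}
\hline
Smoothness & Storage that is necessary and sufficient\\
\hline
$s>p-1$ & $\log T$ bits, up to a constant factor\\
$p/2<s\le p-1$ & $T^\theta$ bits, up to logarithmic factors\\
$1\le s<p/2$ & no amount suffices\\
\hline
\end{tabular}
\caption{Storage for root-$T$ inference on the optimal value.}\label{tab:phase}
\end{table}

The hard models in the proof have three ingredients. The decision boundary is displaced at random on cubes of side $H$. The feature density has a random ripple in the thin strip through which the boundary moves. The contrast has faint bumps on smaller cubes of side $\ell$. The value depends on whether the signs of the bumps agree with the product of the first two ingredients. We encode each displacement in a parity, which hides the relevant sign from any block of $\ell^{-p}$ consecutive observations. What is known about these signs must then be carried between blocks in the $m$ stored bits. As a result, a block contributes only about $m\ell^{2s}$ units of evidence.

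Finally, we compare with estimators that evaluate the rules learned by the algorithm.

\begin{proposition}\label{prop:rule}
Consider any $m$-bit algorithm, and any possibly randomized rules $\hat d_t$ computed from $(t,M_t)$. Then
$$
\sup_{P\in\mathcal M}\ \frac1T\sum_{t=1}^T\E\{V-V(\hat d_{t-1})\}\ge c\,m^{-2s/(p-1)}.
$$
\end{proposition}

The online IPW estimator of \citet{chen2021} has mean $T^{-1}\sum_t\E V(\hat d_{t-1})$. Whatever method supplies its rules, its bias can be uniformly $\mathcal O(T^{-1/2})$ only if $m\gtrsim T^{(p-1)/(4s)}$. For $p=s=2$ this is $T^{1/8}$ bits, while Algorithm \ref{alg:main} needs $\mathcal O(\log T)$. In the middle row of Table \ref{tab:phase}, the exponent $(p-1)/(4s)$ exceeds $\theta$ by at least $1/4$. Thus, for every $s>p/2$, knowing the optimal value to root-$T$ accuracy takes polynomially less storage than achieving it to the same accuracy.

\section{Discussions}\label{sec:discuss}

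We have determined the storage needed for inference on the optimal value in a nonparametric contextual bandit. The results are asymptotic, and we have not tuned the constants for practical use. Several questions remain.

\begin{enumerate}
\item \textit{Logarithmic factors.} Theorems \ref{thm:upper} and \ref{thm:lower} differ by powers of $\log T$. At $s=p-1$ polylogarithmic storage suffices, but we do not know the smallest power.
\item \textit{Unknown smoothness and horizon.} The algorithm uses $s$, $K$ and $T$. It would be useful to have a version that reports a valid interval at every step.
\item \textit{Other model classes.} Our lower bound uses a rough feature density, and the exponent may be smaller when the density is known. Other margin exponents, and ties between the actions on a set of positive probability, are not covered.
\item \textit{Regret.} We prove only that the regret is $o(T)$. We do not know whether one algorithm can attain the oracle limit and also the smallest regret possible for its storage.
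\end{enumerate}

\appendix
\section{Proof of Main Results}

\subsection{Properties of sketches and probes}

For the analysis, we let the initial period continue until all probes have finished. We show later that, with probability tending to one, this happens before step $T_0$. The rounding of probe outputs and of final rewards changes $\hat V$ and $\hat\eta^2$ by $\mathcal O(L2^{-b})$, and we ignore it.

\begin{lemma}\label{lem:sketch}
A sketch $G$ on a cube $Q$ of level $i\le2J$ satisfies $|G|\le C$ and $|\E G-\delta|\le Cu_i$ on $Q$. For suitable $C_1$ and $\kappa$, an $(i,j)$-fit is inaccurate with probability at most $Cu_j^5h_j^p$.
\end{lemma}

\begin{proof}
Boundedness follows from the choice of $B_1,\dots,B_D$. Let $\pi$ be the Taylor polynomial of $\delta$ of degree $q$ at the center of $Q$. By Assumption \ref{as:smooth} and $2^{-b}\le u_i$, we have $|\delta(x)-\pi(\tilde x)|\lesssim u_i$ on $Q$. Given the features $X_1,\dots,X_D$ used by the sketch, let $l_1,\dots,l_D$ be the Lagrange polynomials of the rounded nodes. Up to a rounding error $\mathcal O(2^{-b})$, the conditional mean of $G(x)$ is
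$$
\sum_\nu\delta(X_\nu)l_\nu(\tilde x)=\pi(\tilde x)+\sum_\nu\{\delta(X_\nu)-\pi(\tilde X_\nu)\}l_\nu(\tilde x)=\delta(x)+\mathcal O(u_i).
$$
By Hoeffding's inequality, each coefficient of the average of the sketches is within $u_i$ of its mean, except with probability $2e^{-cC_1j}$. The final rounding adds $\mathcal O(u_i)$. It remains to take $C_1$ and $\kappa$ large.
\end{proof}

Hence all stored fits are accurate with probability $1-\mathcal O(u_{j_0}^5)$. In the rest of this subsection we condition on the stored fits and assume that they are accurate. A request made by a stage that works on a cube of side $h$ has expected waiting time $\mathcal O(h^{-p})$. The \emph{workload} of a probe is the sum of $h^{-p}$ over its requests.

At a fine level,
\begin{equation}\label{eq:nj}
\tau_jh_{2J-j}^p=H^{2p+s-1}h_j^{-2s-2p}\in[1,u_j^{-2}].
\end{equation}
So at every level $n_j\lesssim u_j^{-2}$, and the final evaluation has workload $\mathcal O(\tau_j)$.

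\begin{lemma}\label{lem:probe}
The output of a probe of level $j$ satisfies
$$
\E\Xi=v_j-v_{j-1}+\mathcal O(u_J^2),\qquad\E\Xi^2\lesssim u_j/n_j,
$$
and the $\mathcal O(u_J^2)$ term is zero if $j$ is coarse. The probe makes $\mathcal O(ju_j^{-2})$ requests. Its workload is always $\mathcal O(j\tau_j)$ and has mean $\mathcal O(j\rho_j\tau_j)$. Moreover, $0\le\E\delta_+(X)-v_J\lesssim u_J^2$.
\end{lemma}

\begin{proof}
Define $S$ and $W$ by letting the probe run to the end without stopping. Then $\Xi=W\{S+(1-S)\omega/u_j\}$ in all cases, and $\omega$ is independent of $(S,W)$. Therefore
\begin{equation}\label{eq:audit}
\E\Xi=\E W,\qquad\E\Xi^2\le\E W^2+u_j^{-1}\E\{(1-S)W^2\}.
\end{equation}
If $g$ and $g'$ are accurate and $x\in Q_j(X)$, then
\begin{equation}\label{eq:band}
w(x)\ne0\quad\text{implies}\quad x\in\mathcal D:=\{|\delta|\le2^s\kappa u_j\}.
\end{equation}
By Assumption \ref{as:margin}, $\p_X(\mathcal D)\lesssim u_j$.

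At a coarse level, the probe selects a cube $Q$ with probability $\p_X(Q)$. Given $Q$ and the fits, the mean of $W$ is $\int_Qw\delta\,d\p_X/\p_X(Q)$. Summing over $Q$ gives $\E W=v_j-v_{j-1}$. If $g$ and $g'$ are accurate, then \eqref{eq:band} bounds the conditional second moment of $W$ by $C(u_j^2+1/n_j)\p_X(\mathcal D|Q)$.

At a fine level, $\E\{w(X)\delta(X)\}=v_j-v_{j-1}$ and $\E|w(X)|\lesssim u_j$. Given $X$, the variable $\bar G(X)$ is independent of $w$. It has bias $\mathcal O(u_{2J-j})$ for $\delta(X)$ and variance $\mathcal O(1/n_j)$. The bias of $W$ is thus $\mathcal O(u_ju_{2J-j})=\mathcal O(u_J^2)$. If $g$ and $g'$ are accurate, the conditional second moment of $W$ is at most $C(u_j^2+1/n_j)\one\{X\in\mathcal D\}$.

Since $W$ is bounded, in both cases $\E W^2\lesssim u_j(u_j^2+1/n_j)+u_j^5\lesssim u_j/n_j$.

Now suppose that all $j+2$ fits are accurate and $S=0$. Then $|\delta(X)|>(\kappa'-\kappa)\rho_j$. At a fine level this gives $X\notin\mathcal D$. At a coarse level, $\delta$ varies by at most $pKh_j$ on $Q_j(X)$, so the whole cube is disjoint from $\mathcal D$. In either case $W=0$. The last term in \eqref{eq:audit} is therefore $\mathcal O(ju_j^4)$, which is $\mathcal O(u_j/n_j)$.

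The $i$th screening stage makes $\mathcal O(ju_i^{-2})$ requests and has workload $\mathcal O(j\tau_i)$. For $i\ge2$, it is reached only if $\omega=1$, or the previous fit is inaccurate, or $|\delta(X)|\le(\kappa'+\kappa)\rho_{i-1}$. Hence stage $i$ is reached with probability $\mathcal O(\rho_i)$. Likewise, the stages after the loop are reached with probability $\mathcal O(\rho_j)$. The sequences $u_i^{-2}$, $\tau_i$ and $\rho_i\tau_i$ increase geometrically, and the three bounds on requests and workload follow.

Finally, an accurate $(J,J)$-fit has the wrong sign only where $|\delta|\le\kappa u_J$. The last claim follows from Assumption \ref{as:margin} and Lemma \ref{lem:sketch}.
\end{proof}

\begin{lemma}\label{lem:batch}
Run $N\le T$ probes of level $j$ in batches of size $k\le T$. Their outputs are independent copies of $\Xi$. For $k=1$, they use $\mathcal O(L)$ bits and their expected duration is $\mathcal O(Nj\rho_j\tau_j)$. For any $k$, they use $\mathcal O(kL^2)$ bits, and there is an event $\mathcal E$ of probability at least $1-1/T$ such that
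$$
\E(\text{duration}\times\one_{\mathcal E})\lesssim L^3\big(Nu_j^{-2}+N\rho_j\tau_j/k+\tau_j\big).
$$
\end{lemma}

\begin{proof}
Any two sets requested in the same round are equal or disjoint. Given the past, and given which of these sets contains $X_t$, the pair $(X_t,Z_t)$ has the law of $(X,Z)$ conditioned on that set. We may therefore generate the anchors and the answers to all requests in advance, independently for different probes. Separate independent variables then decide which set is hit at each step. This proves that the outputs are independent copies of $\Xi$.

A probe occupies $\mathcal O(L)$ bits. There are $\mathcal O(L)$ queues, and each holds fewer than $2k$ probes. For $k=1$, only one probe exists at a time, and the duration follows from Lemma \ref{lem:probe}.

Number the probes in their starting order. Let $\mathcal E$ be the event that, for every interval $\mathcal I\subset\{1,\dots,N\}$ and every cube of level $i\le2J$, at most $C(|\mathcal I|h_i^p+L)$ anchors with index in $\mathcal I$ lie in the cube. There are polynomially many such pairs, so Chernoff's bound gives $P(\mathcal E)\ge1-1/T$ for large $C$.

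Condition on the variables generated in advance, and assume $\mathcal E$. These variables determine the batches. Consider a stage that has $n$ rounds, works on cubes of side $h$, and is entered by $N'$ probes. For a batch, let $\nu$ be the largest number of its probes that share a cube. The expected time to hit each of at most $k$ sets of probability at least $ch^p$ is $\mathcal O(Lh^{-p})$. Doing this $\nu$ times completes a round. The stage has at most $N'/k+1$ batches, and they lie in disjoint intervals of indices. So their values of $\nu$ sum to $\mathcal O\{Nh^p+(N'/k+1)L\}$. The expected duration of the stage is thus at most a constant times
$$
LNn+L^2(N'/k+1)\,nh^{-p}.
$$
Sum over the stages, take expectations, and apply the three bounds on requests and workload in Lemma \ref{lem:probe}. Reading the anchors adds $N$ steps.
\end{proof}

\subsection{Proof of Theorems \ref{thm:log} and \ref{thm:upper}}\label{sec:proofupper}

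In each choice of inputs below, $j_0\to\infty$, $2^{j_0}\le L^C$ and $T/L\lesssim T_0=o(T)$. So the stored fits are accurate with probability tending to one, and computing them takes an expected $L^{\mathcal O(1)}$ steps. All bounds are uniform over $\mathcal M$.

Suppose that the stored fits are accurate and that the probes finish by step $T_0$. Then
\begin{equation}\label{eq:split}
\hat V-V=\{\bar Y-V(\hat d)\}+(\hat\Gamma-\Gamma).
\end{equation}
Given the initial period, the later rewards are bounded and i.i.d.\ with mean $V(\hat d)$. Their variance is $\eta^2+\mathcal O(u_{j_0})$, because $\p_X(\hat d\ne d^{opt})\lesssim u_{j_0}$. The Berry--Esseen theorem applies to the first term of \eqref{eq:split}, and Chebyshev's inequality gives the consistency of $\hat\eta^2$. The regret per step after $T_0$ is $\Gamma\lesssim u_{j_0}^2$. To obtain the oracle limit, it therefore suffices to show that the probes take $o_P(T_0)$ steps and that $\hat\Gamma-\Gamma=o_P(T^{-1/2})$.

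\begin{proof}[Proof of Theorem \ref{thm:log}]
Since $2s>2p-2\ge p$, we can fix $a$ with $1/(4s)<a<1/(2s+p)$. Take
$$
j_0=\Big\lfloor\frac{\log_2L}{2p}\Big\rfloor,\quad T_0=\lfloor T/j_0\rfloor,\quad J=\lceil a\log_2T\rceil,\quad k=1,\quad N_j=\Big\lfloor\frac{T_0}{j^4h_j\tau_j}\Big\rfloor.
$$
All levels are coarse, and $N_j\ge1$ because $a(2s+p)<1$. The stored fits occupy $\mathcal O(j_02^{pj_0})=\mathcal O(L)$ bits. The probe and the running sums also occupy $\mathcal O(L)$ bits.

By Lemma \ref{lem:batch}, the expected duration of the probes is $\mathcal O(T_0\sum_{j>j_0}j^{-3})=o(T_0)$. By \eqref{eq:telescope} and Lemma \ref{lem:probe}, given accurate stored fits,
$$
\E(\hat\Gamma-\Gamma)^2\lesssim u_J^4+\sum_{j=j_0+1}^J\frac{u_j^3}{N_j}
\lesssim T^{-4sa}+\frac{j_0}{T}\sum_{j>j_0}j^4h_j^{s+1-p}=o(1/T).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $s>p-1$, part 1 follows from the preceding proof and \eqref{eq:split}. Let $s\le p-1$, and take
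$$
T_0=\lfloor T/L\rfloor,\qquad N_j=\Big\lceil\frac{T_0L^{-5}}{u_j^{-2}+\rho_j\tau_j/k}\Big\rceil.
$$
Suppose that $k\le T$ and $\tau_J\le T/L^6$. By Lemma \ref{lem:batch}, outside an event of probability $\mathcal O(L/T)$, the expected duration of all probes is $\mathcal O(T_0/L)$. So they finish in time with probability tending to one. By Lemma \ref{lem:probe}, level $j$ contributes a variance of at most $CL^5T_0^{-1}e_j$, where
$$
e_j=\frac{u_j}{n_j}\Big(u_j^{-2}+\frac{\rho_j\tau_j}{k}\Big).
$$
At a coarse level, $e_j\le u_j+h_j^{s+1-p}/k$. At a fine level, \eqref{eq:nj} gives
$$
e_j\le H^{-(2p+s-1)}\big(h_j^{2p+s}+h_j^{2s+p}/k\big).
$$
In both cases $e_j\le h_{j_0}+H^{s+1-p}/k$. By \eqref{eq:theta}, $H^{s+1-p}=u_J^{-4\theta}$. Summing over the $\mathcal O(L)$ levels, we obtain
\begin{equation}\label{eq:mse}
\E(\hat\Gamma-\Gamma)^2\lesssim L^2u_J^4+\frac{L^7}{T}\Big(h_{j_0}+\frac{u_J^{-4\theta}}{k}\Big).
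\end{equation}

For part 1, take $j_0$ as in Theorem \ref{thm:log}, and let $k=\min[T,\max\{1,\lfloor cm/L^2\rfloor\}]$. For small $c$ the algorithm fits in $m$ bits. Let $J$ be the largest level with
$$
u_J^2\ge\max\big\{(L^6/T)^{2s/(2s+p)},\ (Tk)^{-\gamma}\big\}.
$$
The first constraint gives $\tau_J\le T/L^6$. The second and \eqref{eq:theta} give $u_J^{-4\theta}/(Tk)\le u_J^4$. Also $u_J^2\le L^C\Psi(T,m)$, where for $k=T$ we use $\gamma\ge s/(2s+p)$. The claim follows from \eqref{eq:split}, \eqref{eq:mse} and Chebyshev's inequality.

For part 2, take $j_0=\lceil8\log_2L\rceil$. Let $J$ be the smallest level with $u_J^2\le T^{-1/2}L^{-2}$, and let $k=\lceil L^8u_J^{-4\theta}\rceil$. Since $2s>p$, we have $\tau_J\le T/L^6$ and $\theta<1$, so $k\le T$. The storage is $\mathcal O(j_02^{pj_0}+kL^2)\le T^\theta L^C$. The right side of \eqref{eq:mse} is $\mathcal O\{1/(TL)\}$.
\end{proof}

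\subsection{An information inequality}

Write $I$ for mutual information and $\Ent$ for entropy, both in nats. Call a quadruple $(z,U,M,M')$ of finite-valued variables \emph{admissible} if its law factorizes as
$$
P(z)\,P(U|z)\,P(M|z)\,P(M'|M,U).
$$
The next lemma is a version of the symmetric strong data processing inequality \citep{liu2017,hadar2019}. We prove the form that we need, following their tensorization argument. The bound for a single channel is of the kind used in local privacy \citep{duchi2018}.

\begin{lemma}\label{lem:sdpi}
Let $(z,U,M,M')$ be admissible, where $(z,U)$ consists of independent pairs $(z_i,U_i)$. Suppose that $P(U_i=u|z_i=y)\le e^{\epsilon}P(U_i=u|z_i=y')$ for all $i,u,y,y'$, with $\epsilon\le1/4$. Then
$$
I(M;U)+I(M';z|M)\le C\epsilon^2\{\Ent(M)+\Ent(M')\}.
$$
\end{lemma}

\begin{proof}
Consider first a channel $\mathcal K$ whose output probabilities change by a factor of at most $e^{2\epsilon}$ between any two inputs. For input laws $P$ and $P'$ and any output $u$,
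$$
|\mathcal KP(u)-\mathcal KP'(u)|\le(e^{2\epsilon}-1)\,\TV(P,P')\,\mathcal KP'(u).
$$
Bounding $\KL$ by $\chi^2$ and using Pinsker's inequality gives $\KL(\mathcal KP\|\mathcal KP')\le\vartheta\,\KL(P\|P')$, where $\vartheta=(e^{2\epsilon}-1)^2/2\le1/2$. So the channel contracts mutual information by the factor $\vartheta$.

For any admissible quadruple, the chain rule gives
\begin{equation}\label{eq:delta}
\Delta:=I(M;U)+I(M';z|M)=I(z;U)-I(z;U|M,M').
\end{equation}
Put $S_i=(z_{<i},U_{>i})$. By independence, $I(z;U)=\sum_iI(z_i;U_i|S_i)$. By the chain rule, $I(z;U|M,M')\ge\sum_iI(z_i;U_i|M,M',S_i)$. Summing the joint law over $z_{>i}$ and $U_{<i}$ shows that $(z_i,U_i,M,M')$ is admissible given $S_i$. Applying \eqref{eq:delta} conditionally, we get
$$
\Delta\le\sum_i\Delta_i,\qquad\Delta_i=I(M;U_i|S_i)+I(M';z_i|M,S_i).
$$

Given $S_i$, the variables $M,z_i,U_i$ form a Markov chain. Given $(M,S_i)$, so do $M',U_i,z_i$. The last channel of the second chain is proportional to $P(z_i|M,S_i)P(U_i|z_i)$, so its output probabilities change by a factor of at most $e^{2\epsilon}$. Hence
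\begin{align*}
\Delta_i&\le\vartheta\{I(M;z_i|S_i)+I(M';U_i|M,S_i)\}\\
&=\vartheta\{\Delta_i+I(M;z_i|U_i,S_i)+I(M';U_i|M,z_i,S_i)\}.
\end{align*}

Given $z_{<i}$, the vector $U_{<i}$ is independent of $(M,z_i,U_{\ge i})$. So $I(M;z_i|U_i,S_i)=I(M;z_i|U,z_{<i})$, and these terms sum to $I(M;z|U)\le\Ent(M)$. Given $(M,z_{\le i},U_{>i})$, the vector $z_{>i}$ is independent of $(M',U_i)$. So $I(M';U_i|M,z_i,S_i)=I(M';U_i|M,z,U_{>i})$, and these terms sum to $I(M';U|M,z)\le\Ent(M')$. Therefore $\Delta\le2\vartheta\{\Ent(M)+\Ent(M')\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflower}

We use Le Cam's argument. If the laws of $M_T$ under two models are at total variation distance less than $1-2\alpha$, then an honest interval has half-length at least half the difference between the two values.

\paragraph{The hard models.}
Write $x=(x',x_p)$ and $y=x_p-1/2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. The \emph{bump} of a cube with center $x^0$ and side $h$ is $\prod_{\nu=1}^p\chi\{(x_\nu-x^0_\nu)/h\}$.

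In the rest of the Appendix, $H$ and $\ell\le H/2$ are negative powers of two, chosen below. Tile the slab $|y|\le H/2$ by $H^{1-p}$ \emph{large cubes} of side $H$, with bumps $\varphi_i$. The \emph{core} of a large cube is the concentric cube of side $H/2$, on which $\varphi_i=1$. Tile the part of core $i$ where $|y|\le\ell/2$ by \emph{small cubes} of side $\ell$, with bumps $\psi_{ij}$. There are $(2\ell)^{1-p}$ small cubes in total.

Let $r$ be the smallest multiple of four with $r\ge3\log_2T$. For signs $\xi_{i1},\dots,\xi_{ir}\in\{-1,1\}$, put
$$
a_i=\sum_{l=1}^r\xi_{il},\qquad\beta_i=\prod_{l=1}^r\xi_{il}=\cos(\pi a_i/2).
$$
Let $\lambda=c_0H^s/r$ and $\varepsilon=c_1\ell^s/r$, where $c_1\le c_0$ are small constants. For $\sigma\in\{-1,0,1\}$ and signs $z_{ij}$, define
\begin{equation}\label{eq:hard}
\delta_\sigma(x)=\frac14\Big\{y-\lambda\sum_ia_i\varphi_i(x)+\sigma\varepsilon\sum_{i,j}z_{ij}\psi_{ij}(x)\Big\}.
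\end{equation}
Action 0 gives reward zero. Action 1 gives a random sign with mean $\delta_\sigma(X)$, so $V=\int(\delta_\sigma)_+f$. Every density used below lies in $[1/2,3/2]$.

The bumps within each sum in \eqref{eq:hard} have disjoint supports. Their amplitudes are at most $c_0H^s$ and $c_0\ell^s$, respectively. For small $c_0$, Assumption \ref{as:smooth} therefore holds and $\partial\delta_\sigma/\partial y\ge1/8$. The latter gives $P(|\delta_\sigma(X)|\le u)\le24u$. Hence all of these models belong to $\mathcal M$.

We give the algorithm more information at each step. It receives $X_t$ and conditionally independent random signs $U_t^{(1)},\dots,U_t^{(r)},U_t$, with means
$$
\E(U_t^{(l)}|X_t)=-r\lambda\sum_i\xi_{il}\varphi_i(X_t),\qquad
\E(U_t|X_t)=\sigma\varepsilon\sum_{i,j}z_{ij}\psi_{ij}(X_t).
$$
From these it can simulate the reward of action 1 by choosing uniformly among four options: a sign with mean $y$, the sign $U_t^{(l)}$ for a uniformly random $l$, the sign $U_t$, and a fair sign. So it suffices to prove lower bounds for this richer experiment.

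Let $O$ denote the variables $X_t,U_t^{(1)},\dots,U_t^{(r)}$ over some set of steps, and let the $\xi_{il}$ be independent fair signs. Condition on the features, whose law will never depend on $\xi$, and let $n(i)$ of them fall in large cube $i$. The signs $\xi_{il}$ are observed through independent channels. By Pinsker's inequality, the two output laws of the channel for $\xi_{il}$ are within total variation distance $2c_0H^s\sqrt{n(i)}$. For a fair sign, this distance equals the expected absolute posterior mean. Since $\E(\beta_i|O)=\prod_l\E(\xi_{il}|O)$, we get
\begin{equation}\label{eq:parity}
\E\big\{|\E(\beta_i|O)|\ \big|\ \text{features}\big\}\le\big\{2c_0H^s\sqrt{n(i)}\big\}^r.
\end{equation}

\paragraph{The terms that do not involve $m$.}
Take $f=1$, $\delta=y/4$, rewards in $\{-1,1\}$, and a constant baseline equal to $0$ or $cT^{-1/2}$. The two values differ by $cT^{-1/2}$. For any algorithm, the divergence between the two laws of the history is $\mathcal O(c^2)$. Hence $R_\alpha(T,m)\gtrsim T^{-1/2}$.

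The second term of \eqref{eq:rate} matters only when $s\le p/2$. We treat it by moment matching, as in \citet{lepski1999}. Take $\sigma=0$ and the largest $H$ with $TH^{2s+p}\le1$. Let $f=1+\frac12\cos\{\pi y/(2\lambda)\}$ on the part of each core where $|y|\le r\lambda$, and let $f=1$ elsewhere. This is a density. Consider two priors, obtained from fair signs $\xi_{il}$ by conditioning all $\beta_i$ to be $1$, or all to be $-1$.

With probability tending to one, $n(i)\le3TH^p$ for all $i$, and then \eqref{eq:parity} is at most $2^{-r}$. Its left side is also the total variation distance between the laws of the data in cube $i$ under $\beta_i=1$ and $\beta_i=-1$. Summing over $i$ shows that the two mixtures are at distance $o(1)$.

The integral of $(\delta_0)_+$ over large cube $i$ is a polynomial of degree at most two in $a_i$. This is because $\delta_0$ changes sign only where $|y|\le H/4$, and there $\varphi_i$ does not depend on $y$. Any $r-1$ of the signs $\xi_{i1},\dots,\xi_{ir}$ are independent and fair under both priors, so the polynomial has the same mean under both. The perturbation $f-1$ adds
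$$
\frac18\Big(\frac H2\Big)^{p-1}\int_{\lambda a_i}^{\lambda r}(y-\lambda a_i)\cos\frac{\pi y}{2\lambda}\,dy
=\Big(\frac H2\Big)^{p-1}\frac{\lambda^2(1-\beta_i)}{2\pi^2}.
$$
So the two prior means of $V$ differ by $c\lambda^2$. The contributions of the large cubes are independent, and each varies by $\mathcal O(H^{s+p})$. The prior standard deviation of $V$ is thus $\mathcal O(H^{s+(p+1)/2})$, which is $o(\lambda^2)$ because $s\le p/2$. An honest interval of half-length $c\lambda^2/4$ would then distinguish the two mixtures with both error probabilities at most $\alpha+o(1)$, which is impossible. We conclude that, for every $s\ge1$,
\begin{equation}\label{eq:offline}
R_\alpha(T,m)\gtrsim T^{-1/2}+L^{-2}T^{-2s/(2s+p)}.
\end{equation}

\paragraph{The storage term.}
Choose $\ell$ and $H$ so that
$$
\ell^{2s+p}\asymp(TmL^3)^{-1},\qquad 2\ell^{p/(p+s-1)}\le H<4\ell^{p/(p+s-1)}.
$$
Then $H\ge2\ell$, $H^{p+s-1}\asymp\ell^p$ and $H^s\le4^s\ell$. We may assume $m\le T$ and $\ell^{-p}\le T$. Indeed, both $2\gamma$ and $\gamma(2s+p)/p$ are at least $2s/(2s+p)$. So if either condition fails, then $(TmL^3)^{-\gamma}\lesssim T^{-2s/(2s+p)}$ and \eqref{eq:offline} suffices.

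Call the set $|y|\le(r+1)\lambda$ the \emph{strip}. For small $c_0$ it lies within $|y|\le\ell/4$. For signs $\zeta_{ij}$, let
$$
f=1+\tfrac12\zeta_{ij}\sin\{\pi y/(2\lambda)\}
$$
on the part of small cube $(i,j)$ that lies in the strip, and let $f=1$ elsewhere. The perturbation is odd in $y$, so $f$ is a density. Set
$$
z_{ij}=\beta_i\zeta_{ij},
$$
and let $\Lambda=(\xi,\zeta)$ consist of independent fair signs. For each $\Lambda$ we compare the models with $\sigma=1$ and $\sigma=-1$, whose values we denote by $V_+$ and $V_-$.

\emph{Step 1: the values differ.} For real $g$ and $e$,
$$
\big|(g+e)_+-(g-e)_+-2e\one\{g>0\}\big|\le|e|\,\one\{|g|\le|e|\}.
$$
Together with the margin bound for $\delta_0$, this gives
$$
V_+-V_-=\frac\varepsilon2\sum_{i,j}z_{ij}\int_{y>\lambda a_i}\psi_{ij}f\,dx+\mathcal O(\varepsilon^2).
$$
On the strip, $\psi_{ij}$ does not depend on $y$. Since $r+1$ is odd,
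$$
\int_{\lambda a_i}^{\lambda(r+1)}\frac12\sin\frac{\pi y}{2\lambda}\,dy=\frac{\lambda\beta_i}{\pi}.
$$
Using $z_{ij}\zeta_{ij}\beta_i=1$ and summing over the $(2\ell)^{1-p}$ small cubes, we find
$$
V_+-V_-=\frac\varepsilon2\sum_{i,j}z_{ij}\int_{y>\lambda a_i}\psi_{ij}\,dx
+\frac{\varepsilon\lambda}{2\pi}\Big(\frac12\int\chi\Big)^{p-1}+\mathcal O(\varepsilon^2).
$$
The first term changes sign when $\zeta$ is replaced by $-\zeta$. The last term is at most half of the second when $c_1/c_0$ is small. So, with prior probability at least $1/2$,
\begin{equation}\label{eq:gap}
V_+-V_-\gtrsim\varepsilon\lambda\asymp L^{-2}(H\ell)^s\asymp L^{-2}(TmL^3)^{-\gamma}.
\end{equation}

\emph{Step 2: the posterior given one block.} Divide the stream into at most $2T\ell^p$ blocks of $\ell^{-p}$ steps, padding the last block with steps that leave the state unchanged. Write the data of one block as $(O,U)$, where $U$ collects the signs $U_t$. The law of $(\Lambda,O)$ does not depend on $\sigma$. Call $O$ \emph{regular} if the following hold:
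\begin{itemize}
\item each small cube contains at most $CL$ features;
\item the part of the strip in each large cube contains at most $CL$ features;
\item each large cube contains at most $CLH^p\ell^{-p}$ features.
\end{itemize}
The part of the strip in a large cube has volume $\mathcal O(H^{p+s-1})=\mathcal O(\ell^p)$. So the first two counts have bounded means. For large $C$, Chernoff's bound shows that $O$ is regular with probability at least $1-T^{-3}$.

Each factor in the likelihood of $O$ involves at most one coordinate of $\Lambda$. Hence the coordinates of $\Lambda$ are independent given $O$. We draw two conclusions.

First, changing $\beta$ to $-\beta$ changes $z$ to $-z$. The conditional laws of $z$ and $-z$ given $O$ are therefore within total variation distance $\sum_i|\E(\beta_i|O)|$. For regular features, $n(i)H^{2s}\lesssim LH^{s+1}\to0$, so \eqref{eq:parity} is at most $2^{-r}\le T^{-3}$. Let $P_\sigma(\cdot|O)$ be the conditional law of $U$ given $O$, with $\Lambda$ integrated out. Given $O$ and $\Lambda$, the law of $U$ depends on $(\sigma,\Lambda)$ only through $\sigma z$. As there are at most $T$ large cubes,
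\begin{equation}\label{eq:symmetric}
\E\,\TV\{P_+(\cdot|O),P_-(\cdot|O)\}\le2T^{-2}.
\end{equation}

Second, call a small cube \emph{visited} if a feature of the block falls in its part of the strip. For an unvisited cube, $\zeta_{ij}$ is still a fair sign given $O$. So $z_{ij}$ is conditionally independent of all other coordinates of $z$. Form one group from the visited small cubes of each large cube, and let every unvisited small cube be a group by itself. Given $O$, the subvectors of $z$ that belong to different groups are independent.

Attach to each group the signs $U_t$ whose features lie in its cubes. Each remaining $U_t$ is a fair sign, which we pair with a constant. If $O$ is regular, each group has $\mathcal O(L^2)$ attached signs, and each of them has mean at most $\varepsilon$ in absolute value. Thus, given a regular $O$, the pair $(z,U)$ satisfies the conditions of Lemma \ref{lem:sdpi} with $\epsilon=C\varepsilon L^2\to0$.

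\emph{Step 3: comparison with a reference process.} Let $\mathbb Q_\sigma$ be the joint law of $\Lambda$ and the states at the ends of the blocks. Define $\mathbb Q^0_\sigma$ in the same way, except that in each block $U$ is drawn afresh from $P_\sigma(\cdot|O)$. The variables $O$ are still generated from the same $\Lambda$ in every block. Coupling block by block and using \eqref{eq:symmetric} gives
\begin{equation}\label{eq:ref}
\TV(\mathbb Q^0_+,\mathbb Q^0_-)\lesssim1/T.
\end{equation}

Let $M$ and $M'$ be the states before and after a block. In both processes, $O$ has the same law given $\Lambda$ and the earlier states, and $M'$ is generated from $(M,O,U)$ by the same kernel. Let $\mathcal K(\cdot|M,O)$ be the law of $M'$ when $U\sim P_\sigma(\cdot|O)$. Below, all probabilities and informations refer to the true process. By the chain rule and convexity, the block contributes to $\KL(\mathbb Q_\sigma\|\mathbb Q^0_\sigma)$ at most
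\begin{align*}
&\E\,\KL\{P(M'\in\cdot|\Lambda,M,O)\,\|\,\mathcal K(\cdot|M,O)\}\\
&\qquad=I(M';\Lambda|M,O)+\E\,\KL\{P(M'\in\cdot|M,O)\,\|\,\mathcal K(\cdot|M,O)\}\\
&\qquad\le I(M';z|M,O)+I(M;U|O).
\end{align*}
The last line uses data processing, and the fact that $U$ is independent of $(\Lambda,M)$ given $(z,O)$. The same fact shows that $(z,U,M,M')$ is admissible given $O$.

For regular $O$, Lemma \ref{lem:sdpi} bounds the sum of the two conditional informations by $C\varepsilon^2L^4m$. For any $O$, the sum is at most $2m$. Adding over the blocks,
\begin{equation}\label{eq:kl}
\KL(\mathbb Q_\sigma\|\mathbb Q^0_\sigma)\lesssim T\ell^pm(\varepsilon^2L^4+T^{-3})\lesssim Tm\ell^{2s+p}L^2+T^{-1}\lesssim1/L.
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:ref}, \eqref{eq:kl} and Pinsker's inequality, $\TV(\mathbb Q_+,\mathbb Q_-)\lesssim L^{-1/2}$. The law of $\Lambda$ is the same under both. So, by Markov's inequality, with prior probability at least $3/4$ the two conditional laws of $M_T$ given $\Lambda$ are at distance $\mathcal O(L^{-1/2})$. Some $\Lambda$ has this property and also satisfies \eqref{eq:gap}. Le Cam's argument for the two corresponding models gives
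$$
R_\alpha(T,m)\gtrsim L^{-2}(TmL^3)^{-\gamma}.
$$
Together with \eqref{eq:offline}, this proves the first claim of the theorem. The second follows from $1/(2\gamma)=1+\theta$.\qed

\subsection{Proof of Proposition \ref{prop:rule}}

\begin{proof}
Take the largest $H$ with $H^{1-p}\ge4m$. Let $f=1$ and $\delta=(y-c_0H^s\sum_i\xi_i\varphi_i)/4$, with independent fair signs $\xi_i$. As in Appendix \ref{sec:prooflower}, these models belong to $\mathcal M$. For every $t$, we have $\sum_iI(\xi_i;M_t)\le m\log2$. By Pinsker's inequality and Jensen's inequality, the average over $i$ of $\E|\E(\xi_i|M_t)|$ is at most $\{(\log2)/2\}^{1/2}<0.6$.

On the part of core $i$ where $|y|\le c_0H^s/2$, the contrast has sign $-\xi_i$ and absolute value at least $c_0H^s/8$. This part has volume $c_0H^s(H/2)^{p-1}$. At each of its points, $\hat d_t$ takes the wrong action with probability at least $\{1-\E|\E(\xi_i|M_t)|\}/2$. Summing over $i$, the prior mean of $\E\{V-V(\hat d_t)\}$ is at least $cH^{2s}\asymp m^{-2s/(p-1)}$. The prior does not depend on $t$, so the claim follows by averaging over $t$.
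\end{proof}

\end{document}
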